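# A Direct Proof of the Cost Bound for Multitask Coactive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goetschalckx, Fern and Tadepalli showed that their Multitask Coactive Learner (MCL) needs an average expert effort of $O(\sqrt{M/T})$ over $T$ rounds with $M$ experts. Their proof embeds the learner in a larger space and then invokes the Perceptron analysis, which consists of two inductions joined by the Cauchy-Schwarz inequality. We obtain the bound, with the same constant, by expanding a single sum of squares. The argument needs no embedding and no auxiliary result. It also shows that the original proof and the original pseudocode concern slightly different updates. We treat both, and determine the best possible constant for the pseudocode.

## 1 Introduction

In coactive learning [Shivaswamy and Joachims, 2012], a learner proposes solutions, an expert corrects them, and the learner uses the corrections to reduce the expert's future work. A translation system whose drafts are edited by hand is a typical example. If several editors use the system, it should carry common corrections over from one to another and still learn the style of each.

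The MCL algorithm of Goetschalckx *et al.* [2015] does this by combining a private weight vector for each expert with one shared vector. Their main theorem (Theorem 3 of that paper) says that sharing is safe. However much the experts disagree, the bound on the average effort exceeds the bound for independent learners only by a constant factor.

The main contribution of this paper is a simpler proof of that theorem. We follow one squared distance, whose target is scaled by the very cost that we want to bound. The theorem is then the statement that this distance is nonnegative after the last round.

One point in the statement needs care. The original proof analyzes an update that is scaled by the algorithm's two parameters, while the printed pseudocode does not scale it. For the scaled update, we prove the published bound for all parameter values. For the pseudocode, we prove it for every parameter value at which it is true, and give a counterexample and the correct bound at the others.

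## 2 Related Work

The closest prior work is the proof in [Goetschalckx *et al.*, 2015], and we know of no later simplification of it. It stacks all weights into a vector of dimension $(M+1)D$, in the manner of [Evgeniou and Pontil, 2004], and appeals to the single-expert analysis [Shivaswamy and Joachims, 2012; Goetschalckx *et al.*, 2014]. That analysis follows Novikoff [1962]: it bounds a norm from above, bounds an inner product from below, and compares the two. Mohri and Rostamizadeh [2013] give a compact version. More general multitask bounds use an interaction matrix together with the kernel Perceptron theorem [Cavallanti *et al.*, 2010] or with mirror descent [Cesa-Bianchi *et al.*, 2022].

The ideas behind our proof are also classical. Tracking the distance to a scaled solution vector is Ridgway's approach to Perceptron convergence; see [Block and Levin, 1970; Bauschke and Tung, 2026]. There the scale is computed from a uniform margin, so that the distance falls at every update. No such margin is assumed here. The analysis of online gradient descent [Zinkevich, 2003] tracks the same kind of distance with a free scale, which for the Perceptron can be optimized after the run [Orabona, 2019]. We instead substitute the unknown total cost for the scale at the outset, a device familiar from the textbook proof of the Cauchy-Schwarz inequality. Our contribution is to fit these ideas directly to MCL, so that no reduction to a single task is needed.

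## 3 Problem Statement and Notation

We use the model of [Goetschalckx *et al.*, 2015]. A problem $x$ and a solution $y$ have features $\vec\phi(x,y)\in\mathbb R^D$ of norm at most $R$. Expert $i\in\{1,\dots,M\}$ values the solution at $\vec u_i\cdot\vec\phi(x,y)$, where $\vec u_i$ is an unknown unit vector. No similarity between experts is assumed.

In round $t$, expert $a(t)$ poses a problem $x_t$ and the learner proposes $y_t$. The expert returns $y_t'$ at a cost $C_t\ge0$. The change in features is $\vec\Delta_t=\vec\phi(x_t,y'_t)-\vec\phi(x_t,y_t)$. Each unit of cost gains at least $\kappa>0$ in utility, that is, $\vec u_{a(t)}\cdot\vec\Delta_t\ge\kappa C_t$. An accepted proposal has $\vec\Delta_t=\vec 0$ and $C_t=0$. The original model draws $a(t)$ from a fixed distribution. Its bound, like ours, is a statement about every run.

## 4 Perceptron-based Learner

MCL has parameters $\alpha>0$ and $\beta\ge0$. It keeps private vectors $\vec w_1,\dots,\vec w_M$ and a shared vector $\vec w_G$. A superscript $t$ denotes the value at the start of round $t$.

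> **Algorithm 1** MCL$(\alpha,\beta)$ [Goetschalckx *et al.*, 2015]
>
> Start with all vectors equal to $\vec 0$. In round $t$:
>
> 1. Form the estimate $\vec v_t=\alpha\vec w^t_{a(t)}+\beta\vec w^t_G$.
> 2. Propose a $y_t$ maximizing $\vec v_t\cdot\vec\phi(x_t,y)$, and observe $\vec\Delta_t$.
> 3. If $\vec v_t\cdot\vec\Delta_t\le0$, add $\vec\Delta_t$ to both $\vec w_{a(t)}$ and $\vec w_G$.

Because $y_t$ is a maximizer, the test in step 3 always succeeds. Every round therefore satisfies

$$\vec v_t\cdot\vec\Delta_t\le0,\qquad \|\vec\Delta_t\|\le 2R,\qquad \vec u_{a(t)}\cdot\vec\Delta_t\ge\kappa C_t. \tag{1}$$

The original paper also allows locally optimal solvers, under the assumption from [Goetschalckx *et al.*, 2014] that $\vec v_t\cdot\vec\Delta_t<0$ whenever $C_t>0$. A round that fails the test then has no cost and no update. Recording $\vec\Delta_t=\vec 0$ for such a round preserves (1), so our proof covers this case too.

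The published bound is

$$\frac1T\sum_{t=1}^TC_t\le\frac{2R}{\kappa}\,\frac{\sqrt{\alpha^2+\beta^2}}{\alpha}\,\sqrt{\frac MT}. \tag{2}$$

It can be read as referring to either of two algorithms.

- **`plain`** is Algorithm 1, as in the original pseudocode.
- **`weighted`** adds $\alpha\vec\Delta_t$ to $\vec w_{a(t)}$ and $\beta\vec\Delta_t$ to $\vec w_G$ in step 3. This is the algorithm analyzed by the original proof, whose stacked update is $[\beta\vec\Delta_t;\vec0;\dots;\alpha\vec\Delta_t;\dots;\vec0]$.

In `weighted`, each parameter is applied twice, once in the update and once in the estimate. Hence `weighted` with parameters $(\alpha,\beta)$ forms exactly the same estimates as MCL$(\alpha^2,\beta^2)$. The two versions coincide for the original paper's `individual` ($\alpha=1,\beta=0$) and `balanced` ($\alpha=\beta=1$) learners.

## 5 Average Cost Bounds

We first bound the cost of Algorithm 1, and then read off (2).

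### 5.1 General Case

**Theorem 1.** *For all $\alpha>0$ and $\beta\ge0$, every run of MCL$(\alpha,\beta)$ satisfies*

$$\frac1T\sum_{t=1}^TC_t\le\frac{2R}{\kappa}\sqrt{\frac{\alpha+\beta}{\alpha}}\sqrt{\frac MT}.$$

*Proof.* Fix the run, let $\lambda=\frac{\kappa}{M}\sum_{t=1}^TC_t\ge 0$, and put

$$\Phi_t=\alpha\sum_{i=1}^M\|\vec w_i^t-\lambda\vec u_i\|^2+\beta\|\vec w_G^t\|^2 .$$

Round $t$ adds $\vec\Delta_t$ inside two of these squares. Expanding them and using (1),

$$\begin{aligned}
\Phi_{t+1}-\Phi_t&=2\,\vec v_t\cdot\vec\Delta_t+(\alpha+\beta)\|\vec\Delta_t\|^2-2\alpha\lambda\,\vec u_{a(t)}\cdot\vec\Delta_t\\
&\le 4R^2(\alpha+\beta)-2\alpha\lambda\kappa C_t .
\end{aligned}$$

Since $\Phi_1=\alpha M\lambda^2$ and $\kappa\sum_tC_t=M\lambda$, summing over $t$ gives

$$0\le\Phi_{T+1}\le4R^2(\alpha+\beta)T-\alpha M\lambda^2 .$$

So $\lambda\le2R\sqrt{(\alpha+\beta)T/(\alpha M)}$. This is the claim, because the average cost is $M\lambda/(\kappa T)$. □

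The proof works because the squares carry the same weights $\alpha$ and $\beta$ as the learner's estimate. Either of $\vec w^t_{a(t)}\cdot\vec\Delta_t$ and $\vec w^t_G\cdot\vec\Delta_t$ may be positive, but they occur only in the combination $\vec v_t\cdot\vec\Delta_t$, whose sign we know. The expansion has three terms, and each is handled by one of the three facts in (1).

For comparison, the original proof has five steps once its appeal to the standard analysis is written out. It constructs stacked weights, targets and updates, checks that the stacked Perceptron reproduces the learner, bounds a norm by induction, bounds an inner product by a second induction, and applies Cauchy-Schwarz. Here the first two steps are absent, and one telescoping sum replaces the other three.

### 5.2 The Published Bound

**Corollary 2** (Theorem 3 of [Goetschalckx *et al.*, 2015]). *Bound (2) holds for `weighted` for all $\alpha>0$ and $\beta\ge0$. It holds for `plain` when $\beta=0$ or $\beta\ge\alpha$.*

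*Proof.* For `weighted`, Theorem 1 with parameters $(\alpha^2,\beta^2)$ is exactly (2). For `plain`, we have $1+\beta/\alpha\le1+(\beta/\alpha)^2$ in the stated range. □

In particular, we recover the bounds $\frac{2R}{\kappa}\sqrt{M/T}$ for `individual` and $\frac{2R}{\kappa}\sqrt{2M/T}$ for `balanced`.

## 6 A Worst-Case Example

The only case left is `plain` with $0<\beta<\alpha$. We show that (2) is false there, so Corollary 2 cannot be extended. Nothing in Section 5 depends on this section.

### 6.1 Domain

The proof of Theorem 1 shows what a worst case must look like: the shared vector stays short, and $\vec v_t\cdot\vec\Delta_t$ stays close to zero. We use problems with two solutions, as in the lower bound of Shivaswamy and Joachims [2012], but replace their orthogonal features by correlated ones whose sum telescopes.

Let $\alpha,\beta>0$ and $\rho=\beta/(2\alpha+\beta)$, so that

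$$\frac{2\rho}{1-\rho}=\frac\beta\alpha,\qquad\frac{1+\rho}{1-\rho}=\frac{\alpha+\beta}{\alpha}.$$

Take $M=3$ and $D=T=3n$, and let the experts take turns: $a(t)\equiv t\pmod 3$. This order has positive probability under uniform sampling. From an orthonormal basis $\vec e_1,\dots,\vec e_T$, define

$$\vec f_0=\vec0,\qquad \vec f_t=\vec e_t\ \ (1\le t\le3),\qquad \vec f_t=\rho\vec f_{t-3}+\sqrt{1-\rho^2}\,\vec e_t\ \ (t>3).$$

For $1\le s\le t$, the product $\vec f_s\cdot\vec f_t$ is $\rho^k$ if $t-s=3k$, and is $0$ if $3$ does not divide $t-s$. The differences $\vec d_t=\vec f_t-\vec f_{t-1}$ therefore satisfy, for $k\ge0$,

$$\vec d_s\cdot\vec d_{s+3k}=\begin{cases}2\rho^k,&s\ge2,\\ \rho^k,&s=1.\end{cases}\tag{3}$$

Problem $x_t$ has solutions $y\in\{-1,+1\}$ with features $y\vec d_t/2$, so we may take $R=1/\sqrt2$. The solver is exact and breaks ties in favor of $-1$. Let $\vec z_i=\sum_{t:a(t)=i}\vec d_t$. By (3), $\vec z_{a(t)}\cdot\vec d_t>0$ for every $t$. Give expert $i$ the vector $\vec u_i=\vec z_i/\|\vec z_i\|$. When shown $-1$, the expert changes it to $+1$ at cost $C_t=\vec u_{a(t)}\cdot\vec d_t/\kappa>0$.

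### 6.2 Results

**Theorem 3.** *In this domain, the ratio of the average cost of MCL$(\alpha,\beta)$ to the bound of Theorem 1 tends to $1$ as $n\to\infty$. Consequently, (2) fails for `plain` whenever $0<\beta<\alpha$.*

*Proof.* We first show that the learner always proposes $-1$. It does so in round 1, where $\vec v_1=\vec0$. Suppose it has done so in all rounds before $t\ge2$. Then $\vec\Delta_s=\vec d_s$ for $s<t$, so $\vec w_G^t=\vec f_{t-1}$ and $\vec w_G^t\cdot\vec d_t=-1$. Together with (3), this gives

$$\vec v_t\cdot\vec d_t\le2\alpha\sum_{k\ge1}\rho^k-\beta=0,$$

and the learner proposes $-1$ again.

It follows that $\kappa\sum_tC_t=\sum_i\vec u_i\cdot\vec z_i=\sum_i\|\vec z_i\|$. By (3), with the exceptional case $s=1$ absorbed in the error term,

$$\|\vec z_i\|^2=2n+4\sum_{k=1}^{n-1}(n-k)\rho^k-O(1)=2n\,\frac{1+\rho}{1-\rho}-O(1).$$

Here the implied constants depend only on $\rho$. Hence

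$$\kappa\sum_{t=1}^TC_t\sim3\sqrt{2n\,\frac{\alpha+\beta}{\alpha}}=2R\sqrt{\frac{\alpha+\beta}{\alpha}}\sqrt{MT},$$

which is the first claim. If $0<\beta<\alpha$, then $1+\beta/\alpha>1+(\beta/\alpha)^2$, so (2) is violated for large $n$. □

The factor $\sqrt{(\alpha+\beta)/\alpha}$ in Theorem 1 is thus the smallest possible one that depends only on $\alpha$ and $\beta$. The discrepancy does not affect the experiments of [Goetschalckx *et al.*, 2015], where both parameters are $0$ or $1$.

## 7 Conclusions

The cost bound for multitask coactive learning follows from the nonnegativity of one sum of squares, written in the learner's own variables. This gives the published theorem in full for the update that its original proof analyzes. For the update in the printed pseudocode, it gives the best possible constant, which is smaller than the published one when $\beta>\alpha$ and corrects it when $0<\beta<\alpha$. Under either update, the average effort tends to zero for every $\alpha>0$.
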